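# The Price of Convexity in Sparse Recovery over Smooth Ridge Dictionaries with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be standard Gaussian in $\mathbb R^d$ and let $h_\theta=\sigma(\langle\theta,\cdot\rangle)$, where $\theta$ ranges over the unit sphere or over a cap smaller than a hemisphere. Given $n$ copies of $(X,Y)$ and a loss of quadratic type, we minimize the empirical risk over all mixtures of the $h_\theta$, with an entropy penalty of weight $\varepsilon\ge0$. We assume that $\sigma',\sigma''$ are bounded and that the Hermite coefficients of $\sigma$ decay at a stretched exponential rate. On the whole sphere, the odd coefficients beyond the first must also be dominated by the even ones.

We prove an oracle inequality with leading constant one relative to every mixture of $s$ atoms. Up to logarithms, its remainder is $s^2d/n+\varepsilon d$. Nothing is assumed about the positions or weights of the atoms. For softplus, GELU and SiLU, and for the standard sigmoids on a cap, $s^2d$ improves to $sd+s^2\min(s,d)$.

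We also prove that the superlinear growth in $s$ is real. For squared loss, Gaussian noise and $n$ at least a large power of $d$, the last expression is sharp up to logarithms for all large $s\le d$ and for $s\asymp d^k$ with $k$ a fixed positive integer, however $\varepsilon$ is chosen.

## 1 Introduction

Risk minimization over the convex hull of an infinite dictionary removes the need to choose the number of terms in a model. One would like the resulting estimator to behave as if that number were known whenever the target is a mixture of a few dictionary elements. Koltchinskii and Minsker [KM10] studied this question for entropy penalization. Their bounds involve a subspace approximating the relevant part of the dictionary and an alignment coefficient of an oracle density. They leave open how the error depends on sparsity alone, when the atoms may be placed arbitrarily. We study this question for smooth ridge dictionaries, whose convex hulls are infinitely wide two-layer networks with nonnegative output weights.

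Let $(X,Y)$ have distribution $P$, where $X\sim\Pi:=N(0,I_d)$, and let $P_n$ be the empirical distribution of $n$ independent copies. Let $\Theta$ be the unit sphere or a spherical cap, with uniform probability measure $\mu$. Write $\mathbb D$ for the probability measures on $\Theta$ and $\mathbb D_s$ for those with at most $s$ atoms. Put
$$h_\theta(x):=\sigma(\langle\theta,x\rangle),\qquad f_\lambda:=\int h_\theta\,\lambda(d\theta),\qquad H(\lambda):=\int\log\frac{d\lambda}{d\mu}\,d\lambda,$$
with $H(\lambda)=\infty$ if there is no density. For a loss $\ell$, set $(\ell\bullet f)(x,y):=\ell(y,f(x))$ and $\mathcal E(f):=P(\ell\bullet f)-\inf_gP(\ell\bullet g)$. The estimator is
$$\hat\lambda_\varepsilon\in\operatorname*{argmin}_{\lambda\in\mathbb D}\big[P_n(\ell\bullet f_\lambda)+\varepsilon H(\lambda)\big],\qquad\varepsilon\ge0.\tag{1.1}$$
For $\varepsilon=0$ the penalty is absent. For $\varepsilon>0$ the solution is also the stationary law of mean-field Langevin dynamics [SWLS26].

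Our first goal is an upper bound. Under the assumptions on the loss and on $\sigma$ in Section 2, Theorem 2 shows that, with high probability and up to logarithmic factors in the last two terms,
$$\mathcal E(f_{\hat\lambda_\varepsilon})\le\inf_{s\ge1}\Big[\inf_{\lambda\in\mathbb D_s}\mathcal E(f_\lambda)+\frac{D(s,d)}n\Big]+\varepsilon d .$$
Here $D(s,d)=s^2d$ in general, and $D(s,d)=sd+s^2\min(s,d)$ under a further regularity condition satisfied by the usual smooth activations. The atoms may be linearly dependent, clustered at many scales, or far more numerous than $d$.

Our second goal is to show that this unusual dependence on $s$ belongs to the estimator. A mixture of $s$ atoms has about $sd$ parameters, and a covering argument gives nonconvex least squares over $\mathbb D_s$ the error $sd/n$ up to logarithms (cf. [Bar94]). For squared loss, Gaussian noise and $n\ge d^C$, Theorem 6 constructs targets on which every solution of (1.1), for every $\varepsilon$, has error at least of order $(sd+s^3)/n$ when $C\le s\le d$. When $s\asymp d^k$, the error is at least of order $s^2d/n$. In this setting, for the usual activations and $s\le d$, convexity therefore costs only logarithms up to $s\approx\sqrt d$, and a factor $s^2/d$ in the worst case beyond that.

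The main difficulty is that a Taylor expansion around each atom gives no uniform control when atoms merge. We replace it by Theorem 1, which states that if $\theta^{\otimes j}$ is within $\rho$ of the span of $s$ given tensor powers, then $\theta^{\otimes2j}$ and $\theta^{\otimes(2j+1)}$ are within $(2j+1)\rho^2$ of fixed subspaces of dimension $s^2d$. The proof is an identity for projections arranged along an odd cycle.

The closest earlier result is that of Shang, Wakayama, Lecué and Suzuki [SWLS26]. They obtain the rate $sd/n$, up to logarithms, for (1.1) in a well-specified model under a frame assumption. Theorem 6 shows that some such assumption is necessary for that rate. Without sparsity, the standard bound is of order $\sqrt{d/n}$ [Bac17]. Fast rates and stability bounds for the continuous Lasso typically require separated atoms [PKP18], [BDDH22].

For maximum likelihood in Gaussian mixtures, bounds without separation are known. They carry either a power of $\log n$ growing with $d$ [SG20] or an unspecified constant depending on $s$ and $d$ [ZV26]. The algebraic counterpart of Theorem 1 is the codimension of the square of a space of forms. It was studied in [BC18], [Vil20] by degeneration to monomial spaces, which does not give the norm estimates needed here.

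## 2 Preliminaries

Throughout, $n\ge3$ and $d\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the $L_2(\Pi)$-norm, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the usual Orlicz norms. The variable $Z$ is standard normal. Constants $c,C>0$ depend only on $\sigma$ and on the numbers $b,A,\kappa$ below. The notation $u\lesssim v$ means $u\le C(\log n)^Cv$.

**Assumptions on the loss.** A loss is of quadratic type if $\ell(y,\cdot)$ is twice differentiable and
$$b^{-1}\le\ell''\le b,\qquad\|\ell'(Y,0)\|_{\psi_2}\le b,\qquad\mathbb E|\ell(Y,0)|<\infty.$$
This covers squared loss with subgaussian $Y$. For bounded $\sigma$ it also covers the logit and exponential losses, after modifying them outside an interval containing the range of $\sigma$.

**Assumptions on the dictionary.** Expand $\sigma=\sum_kc_k\mathrm H_k$ in orthonormal Hermite polynomials and put $a_k:=c_k^2$. We always assume the following.

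**(A1)** $\sigma\in C^2$ is not affine, $\sigma'$ and $\sigma''$ are bounded, and $a_k\le A\exp(-k^{1/A})$.

**(A2)** Either $\Theta=S^{d-1}$ and $a_{2j+1}\le Aa_{2j}$ for all $j\ge1$; or $\Theta=\{\theta\in S^{d-1}:\langle\theta,e_0\rangle\ge\kappa\}$ for a unit vector $e_0$ and $\kappa\in(0,1)$, and $a_1>0$.

Condition (A2) excludes odd $\sigma$ on the whole sphere, where the two-atom mixture $(h_\theta+h_{-\theta})/2=0$ is the center of the hull. The improved bound uses one more condition.

**(A3)** $a_k^2\le Ak^A(a_{2k-2}+a_{2k-1})$ for all $k\ge2$.

We set
$$D=D(s,d):=\begin{cases}sd+s^2\min(s,d)&\text{if (A3) is assumed,}\\ s^2d&\text{otherwise.}\end{cases}$$
By (A1), infinitely many $a_k$ are positive, $\|f_\lambda\|_{\psi_2}\le C$, and $|f_\lambda-f_{\bar\lambda}|(x)\le C|x|$ for all $\lambda,\bar\lambda\in\mathbb D$.

**Hermite expansion.** Let $I_k:(\mathbb R^d)^{\otimes k}\to L_2(\Pi)$ be the linear map that symmetrizes its argument and satisfies $I_k(\theta^{\otimes k})=\mathrm H_k(\langle\theta,\cdot\rangle)$ for unit $\theta$. These maps are contractions, are isometric on symmetric tensors, and have orthogonal ranges. Hence, for a signed measure $u$,
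$$\|f_u\|^2=\sum_ka_k|M_k(u)|^2,\qquad M_k(u):=\int\theta^{\otimes k}\,u(d\theta).\tag{2.1}$$

**Entropy and smoothing.** Since $H$ is nonnegative and weakly lower semicontinuous, (1.1) has solutions. For $\theta\in\Theta$ and $0<t\le1$, Euclidean balls satisfy
$$(ct)^{d-1}\le\mu(B(\theta,t))\le(Ct)^{d-1},\tag{2.2}$$
and the upper bound holds for any center. The measure $\lambda^t:=\int\mu(\cdot\,|\,B(\theta,t))\,\lambda(d\theta)$ therefore satisfies
$$H(\lambda^t)\le d\log(C/t),\qquad|f_{\lambda^t}-f_\lambda|(x)\le Ct|x|,\qquad\|f_{\lambda^t}-f_\lambda\|\le Ct.\tag{2.3}$$

## 3 Bounding the Error of Approximation by Subspaces

Fix a nonempty set $V\subset\Theta$ of at most $s$ points. Let $V_j:=\operatorname{span}\{v^{\otimes j}:v\in V\}$, with $V_0=\mathbb R$. Let $\mathsf P_j$ be the orthogonal projection onto $V_j$, and put
$$\rho_j(\theta):=|(I-\mathsf P_j)\theta^{\otimes j}|,\qquad\theta\in\mathbb R^d.$$
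Since $V_j\subset V_{j-1}\otimes\mathbb R^d$,
$$\mathsf P_j=\mathsf P_j(\mathsf P_{j-1}\otimes I),\qquad|\theta|\,\rho_{j-1}(\theta)\le\rho_j(\theta).\tag{3.1}$$

**Theorem 1** *Let $k\ge2$ and $j=\lfloor k/2\rfloor$. There is a subspace $W_k\subset(\mathbb R^d)^{\otimes k}$ of dimension at most $s^2d$ such that*
$$\operatorname{dist}(\theta^{\otimes k},W_k)\le(2j+1)\,\rho_j^2(\theta)\qquad\text{for all }|\theta|\le1.$$

**Proof:** For $B\subset\{1,\dots,k\}$, let $\mathsf P_B$ act as $\mathsf P_{|B|}$ on the tensor factors in $B$ and as the identity on the others. The order of the factors is immaterial because $V_{|B|}$ consists of symmetric tensors.

Choose sets $B_0,\dots,B_{2j}$ and $B_{2j+1}=B_0$ as follows.

- If $k=2j+1$, let $B_i=\{ij+1,\dots,ij+j\}$ modulo $k$.
- If $k=2j$, let $B_{2i}=\{i+1,\dots,i+j\}$ for $0\le i\le j$, and let $B_{2i+1}$ be the complement of $\{i+1,\dots,i+j+1\}$ for $0\le i<j$.

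Consecutive sets are disjoint. Their sizes are $j$ and $k-j-1$ in some order, except for the last pair in the even case, where both sizes are $j$.

Write $T_i:=\mathsf P_{B_i}$. Since the cycle has odd length,
$$\sum_{i=0}^{2j}(-1)^i\big[(I-T_i)(I-T_{i+1})-T_iT_{i+1}\big]=\sum_{i=0}^{2j}(-1)^i(I-T_i-T_{i+1})=I-2T_0 .$$
The operator $U:=I-2T_0$ is an isometry and $U^2=I$. Consequently
$$\theta^{\otimes k}=U\sum_{i=0}^{2j}(-1)^i(I-T_i)(I-T_{i+1})\theta^{\otimes k}-U\sum_{i=0}^{2j}(-1)^iT_iT_{i+1}\theta^{\otimes k}.\tag{3.2}$$
By disjointness, each term of the first sum has norm $|\theta|\rho_j\rho_{k-j-1}$ or $\rho_j^2$. By (3.1), both are at most $\rho_j^2$.

For the second sum, consider
$$z(\theta):=\mathsf P_j\theta^{\otimes j}\otimes\mathsf P_{k-j-1}\theta^{\otimes(k-j-1)}\otimes\theta\ \in\ V_j\otimes V_{k-j-1}\otimes\mathbb R^d.$$
Each $T_iT_{i+1}\theta^{\otimes k}$ is obtained from $z(\theta)$ by a fixed permutation of factors. The one exception, the last pair in the even case, gives $(I\otimes\mathsf P_j)z(\theta)$ by (3.1). Thus the last term of (3.2) is the image of $z(\theta)$ under a linear map independent of $\theta$. Take $W_k$ to be the image of $V_j\otimes V_{k-j-1}\otimes\mathbb R^d$ under this map. ∎

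The square in Theorem 1 matters because the average of $\rho_j^2$ is controlled linearly by the prediction error. In the terminology of [KM10], $\rho_j^2$ has alignment coefficient at most $\sqrt{s/a_{2j}}$. The function $1-\rho_j^2$ appears in tensor decomposition [KP19], and the use of positivity below is familiar from low rank density matrices [KX15].

**Proposition 1** *If $\bar\lambda\in\mathbb D$ is supported in $V$, then for all $\lambda\in\mathbb D$ and $k\ge2$,*
$$\sqrt{a_k}\int\rho_{\lfloor k/2\rfloor}^2\,d\lambda\le C\sqrt s\,\|f_\lambda-f_{\bar\lambda}\|.\tag{3.3}$$
*In particular, $\int\rho_1^2\,d\lambda\le\int\rho_2^2\,d\lambda\le C\sqrt s\,\|f_\lambda-f_{\bar\lambda}\|$.*

**Proof:** Put $u=\lambda-\bar\lambda$ and regard $\mathsf P_j$ as a tensor of order $2j$, of norm at most $\sqrt s$. On the sphere, $\rho_j^2(\theta)=1-\langle\mathsf P_j,\theta^{\otimes2j}\rangle$, and this vanishes on $V$. Hence
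$$\int\rho_j^2\,d\lambda=-\langle\mathsf P_j,M_{2j}(u)\rangle\le\sqrt s\,|M_{2j}(u)|.$$
By (2.1), this proves (3.3) for even $k$, and for odd $k$ in the first case of (A2). On a cap, use
$$\kappa\int\rho_j^2\,d\lambda\le\int\langle\theta,e_0\rangle\rho_j^2\,du\le|M_1(u)|+\sqrt s\,|M_{2j+1}(u)|$$
and $a_1>0$. The last claim follows from (3.1) on fixing $k\ge4$ with $a_k>0$. ∎

Next we separate the directions spanned by the atoms. Let $d':=\dim V_1\le\min(s,d)$. Write $\theta=\theta'+\theta''$ and $x=x'+x''$ according to $\mathbb R^d=V_1\oplus V_1^\perp$. Then $|\theta''|=\rho_1(\theta)$. Also $\rho_j(\theta')\le\rho_j(\theta)$, because the contraction $\mathsf P_1^{\otimes j}$ fixes $V_j$. Define functions of $x'$ by
$$h^0_\theta(x):=\mathbb E\,\sigma(\langle\theta',x\rangle+|\theta''|Z),\qquad h^1_\theta(x):=\mathbb E\,\sigma'(\langle\theta',x\rangle+|\theta''|Z),$$
and define $h_\theta^2$ by
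$$h_\theta=h^0_\theta+h^1_\theta\,\langle\theta'',\cdot\rangle+h^2_\theta .\tag{3.4}$$
The first term is the orthogonal projection of $h_\theta$ onto functions of $x'$. By Gaussian integration by parts, the second is its projection onto functions of the form $\langle\varphi(x'),x''\rangle$. Taylor's formula gives
$$|h^2_\theta(x)|\le C\big(|\theta''|^2+\langle\theta'',x\rangle^2\big).\tag{3.5}$$

**Proposition 2** *There are spaces $L_0,L_1$ of functions of $x'$, with $\dim L_0\lesssim s^2d'$ and $d\dim L_1\lesssim D$, such that*
$$\delta(\theta):=\operatorname{dist}(h^0_\theta,L_0)+|\theta''|\operatorname{dist}(h^1_\theta,L_1)+|\theta''|^2$$
*satisfies, for $\lambda,\bar\lambda$ as in Proposition 1,*
$$\int\delta\,d\lambda\lesssim\sqrt s\,\|f_\lambda-f_{\bar\lambda}\|+n^{-1}.$$

**Proof:** By (A1), there is $m\lesssim1$ with $\sum_{k>m}ka_k\le n^{-2}$. Mehler's formula gives
$$h^0_\theta=\sum_{k\ge0}c_kI_k(\theta'^{\otimes k}),\qquad h^1_\theta=\sum_{k\ge1}\sqrt k\,c_kI_{k-1}(\theta'^{\otimes(k-1)}).$$
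Apply Theorem 1 inside $V_1$. Let $L_0$ be spanned by the affine functions of $x'$ and the spaces $I_k(W_k)$, $2\le k\le m$. Then
$$\operatorname{dist}(h^0_\theta,L_0)\le\sum_{k=2}^m(k+1)\sqrt{a_k}\,\rho^2_{\lfloor k/2\rfloor}(\theta)+n^{-1}.$$
Let $L_1$ be spanned by the constants and the spaces $I_{k-1}(V_j\otimes V_{k-1-j})$, where $2\le k\le m$ and $j=\lfloor k/2\rfloor$. Its dimension is at most $ms^2$. The distance from $\theta'^{\otimes(k-1)}$ to $V_j\otimes V_{k-1-j}$ is at most $2\rho_j(\theta)$, and $|\theta''|\le\rho_j(\theta)$. Therefore
$$|\theta''|\operatorname{dist}(h^1_\theta,L_1)\le2\sum_{k=2}^m\sqrt{ka_k}\,\rho^2_{\lfloor k/2\rfloor}(\theta)+n^{-1}.$$
Proposition 1 now gives the claim with $D=s^2d$.

Under (A3), use $I_{k-1}(V_{k-1})$ in the definition of $L_1$ instead, so that $\dim L_1\le ms$. The $k$-th error term becomes $\sqrt{ka_k}\,\rho_1\rho_{k-1}$. By Cauchy–Schwarz and (A3),
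$$\sqrt{a_k}\int\rho_1\rho_{k-1}\,d\lambda\le(Ak^A)^{1/4}\Big(\int\rho_1^2\,d\lambda\Big)^{1/2}\Big(\big(\sqrt{a_{2k-2}}+\sqrt{a_{2k-1}}\big)\int\rho_{k-1}^2\,d\lambda\Big)^{1/2}.$$
Proposition 1 applies to both factors. ∎

We now check the assumptions in examples. If $\sigma'$ extends to a bounded holomorphic function in a strip around $\mathbb R$, then
$$\sum_kk(k-1)\cdots(k-j+1)\,a_k=\mathbb E\,\sigma^{(j)}(Z)^2\le(C^jj!)^2.$$
Taking $j\approx c\sqrt k$ gives $a_k\le Ce^{-c\sqrt k}$. This verifies (A1) for every activation named below.

**Sigmoids.** Let $F$ be the normal or a centered logistic distribution function. Then $F(t)=\mathbb E\,\Phi(t/\Gamma)$, where $\Phi$ is the standard normal distribution function and $\Gamma>0$ is a random scale [AM74]. Put $w_k:=\mathbb E(1+\Gamma^2)^{-k/2}$. This sequence decreases, and $w_jw_k\le w_{j+k}$. We have
$$\mathbb E\,\sigma(t+Z)=\sum_k\frac{c_kt^k}{\sqrt{k!}},\qquad\mathbb E\,F(t+Z)=\mathbb E\,\Phi\big(t/\sqrt{1+\Gamma^2}\big).$$
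For $\sigma=F$, it follows that $a_k\asymp k^{-3/2}w_k^2$ for odd $k$, and $a_k=0$ for even $k\ge2$. Since $w_k^2\le w_{2k}$, (A3) holds. Thus the logistic sigmoid, tanh and erf satisfy (A1)–(A3) on any cap with $\kappa>0$.

**Softplus, GELU and SiLU.** Here $\sigma'=F$ or $\sigma(t)=tF(t)$, so $a_k=0$ for odd $k\ge3$. For even $k\ge2$, the same calculation gives, respectively,
$$a_k\asymp k^{-5/2}w_{k-1}^2,\qquad a_k\asymp k^{-1/2}\big(w_{k-1}-(1-k^{-1})w_{k+1}\big)^2.$$
In both cases $ck^{-3}w_k^2\le a_k\le Cw_k^2$. Hence (A1)–(A3) hold on the whole sphere.

**Plane waves.** For fixed $\omega\ne0$, the activation $\cos(\omega t)$ satisfies (A1) and (A2) on the whole sphere.

## 4 Bounding Random Error

**Theorem 2** *Suppose that the loss is of quadratic type and that (A1), (A2) hold. For every $s\ge1$ and $\bar\lambda\in\mathbb D_s$, with probability at least $1-1/n$, all solutions of (1.1), for all $\varepsilon\ge0$, satisfy*
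$$\mathcal E(f_{\hat\lambda_\varepsilon})+c\,\|f_{\hat\lambda_\varepsilon}-f_{\bar\lambda}\|^2\le\mathcal E(f_{\bar\lambda})+C\,\frac{D(s,d)\log^Cn}{n}+C\varepsilon d\log n .$$
*On the same event, every $\hat\lambda\in\mathbb D$ whose empirical risk is within $\tau$ of the minimum over $\mathbb D$ satisfies this inequality with $2\tau$ in place of the last term.*

The right-hand side can be minimized over $s$ and $\bar\lambda$, since the minimizer is not random. In particular, any choice $0\le\varepsilon\le1/n$ adapts to unknown sparsity.

**Proof:** The left-hand side exceeds $\mathcal E(f_{\bar\lambda})$ by at most a constant, so we may assume $sd\le n$. Let $V$ be the support of $\bar\lambda$, and put
$$\mathcal G:=\{f_\lambda-f_{\bar\lambda}:\lambda\in\mathbb D\},\qquad R_ng:=n^{-1}\sum_{i=1}^n\omega_ig(X_i),$$
where the $\omega_i$ are independent random signs.

Functions in $L_0$ and $L_1$ may have heavy tails. The first lemma deals with this by repeatedly separating points of high leverage, in the spirit of outlier removal [DV04].

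**Lemma 3** *Let $L\subset L_2(\Pi)$ have dimension $q\ge1$. There is a linear operator $Q$ of rank $\lesssim q$ such that*
$$\|Qg\|\lesssim\|g\|,\qquad\|Qg\|_\infty\lesssim\sqrt q\,\|g\|_{\psi_2},\qquad\|g-Qg\|\lesssim\operatorname{dist}(g,L)+\|g\|_{\psi_2}/n.$$

**Proof:** Let $S_0$ be the whole space. Given $S_i$ with $\Pi(S_i)>n^{-4}$, let $Q_i$ be the orthogonal projection onto the restriction of $L$ in $L_2(\Pi(\cdot|S_i))$. Let $U_i^2$ be the sum of squares of an orthonormal basis of this restriction, and put $S_{i+1}:=\{x\in S_i:U_i^2(x)>2q\}$.

By Markov's inequality, $\Pi(S_{i+1})\le\Pi(S_i)/2$. We therefore reach $\Pi(S_J)\le n^{-4}$ for some $J\le C\log n$. Define
$$Qg:=\sum_{i<J}(Q_ig)\mathbf 1_{S_i\setminus S_{i+1}}.$$
Each piece contributes at most $\|g\|^2$ to $\|Qg\|^2$ and at most $\operatorname{dist}^2(g,L)$ to $\|g-Qg\|^2$. Hölder's inequality gives $\|g\mathbf 1_{S_J}\|\le C\|g\|_{\psi_2}/n$. Finally, on $S_i\setminus S_{i+1}$, the Cauchy–Schwarz and Jensen inequalities give
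$$|Qg|^2\le2q\,\mathbb E[g^2(X)\,|\,X\in S_i]\le2q\,\|g\|_{\psi_2}^2\log(2n^4).\qquad∎$$

**Lemma 4** *If $sd\le n$, then for all $r>0$,*
$$\mathbb E\sup_{g\in\mathcal G,\ \|g\|\le r}|R_ng|\lesssim r\sqrt{D/n}+D/n .$$

**Proof:** Apply Lemma 3 to $L_0$ and $L_1$, within the space of functions of $x'$, to obtain $Q_0$ and $Q_1$. By (3.4), $h_\theta=t_\theta+b^0_\theta+b^1_\theta+h^2_\theta$, where
$$t_\theta:=Q_0h^0_\theta+(Q_1h^1_\theta)\langle\theta'',\cdot\rangle,\qquad b^0_\theta:=(I-Q_0)h^0_\theta,\qquad b^1_\theta:=\big((I-Q_1)h^1_\theta\big)\langle\theta'',\cdot\rangle .$$
Let $u=\lambda-\bar\lambda$ with $\|f_u\|\le r$. The function $\int t_\theta\,du$ belongs to a fixed space of dimension $\lesssim\dim L_0+d\dim L_1\lesssim D$. It is obtained from the two orthogonal projections of $f_u$ described after (3.4), by applying $Q_0$ to the first and $Q_1$ to each coefficient of $x''$ in the second. Its norm is therefore $\lesssim r$. The expected supremum of $R_n$ over the unit ball of a $q$-dimensional subspace is at most $\sqrt{q/n}$, so this part contributes $\lesssim r\sqrt{D/n}$.

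For the other parts we use the following case of [Ada08, Theorem 4]. For a fixed function $g$ and $t\ge1$, with probability at least $1-4e^{-t}$,
$$|R_ng|\le C\Big(\|g\|\sqrt{t/n}+\|g\|_{\psi_1}\frac{t\log n}n\Big).\tag{4.1}$$
By Lemma 3, (3.5) and the independence of $X'$ and $X''$, each of $b^0_\theta,b^1_\theta,h^2_\theta$ has $L_2$-norm $\lesssim\delta(\theta)+1/n$. Their other characteristics are as follows.

| function | parameter | parameter dimension $q$ | $\psi_1$-norm |
|---|---|---|---|
| $b^0_\theta$ | $(\theta',\lvert\theta''\rvert)$ | $d'+1$ | $\lesssim s\sqrt{d'}$ |
| $b^1_\theta$ | $\theta$ | $d$ | $\lesssim\sqrt{\dim L_1}$ |
| $h^2_\theta$ | $\theta$ | $d$ | $\le C$ |

In every row, the product of the last two entries is $\lesssim D$; in the first row this uses $d'\le s$.

Each family is Lipschitz in its parameter with constant $n^C(1+|x|)^2$. Indeed, $h^0_\theta$ and $h^1_\theta$ are Lipschitz in $(\theta',|\theta''|)$ pointwise with constant $C(1+|x|)$, and in $\psi_2$-norm with constant $C$. Lemma 3 then controls the increments of $Q_0h_\theta^0$ and $Q_1h_\theta^1$.

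Apply (4.1) with $t=Cq\log n$ on nets whose mesh is a sufficiently large negative power of $n$. With probability at least $1-n^{-4}$, we obtain
$$|R_n(h_\theta-t_\theta)|\lesssim\delta(\theta)\sqrt{d/n}+D/n\qquad\text{for all }\theta\in\Theta.$$
Integrate this against $\lambda$ and against $\bar\lambda$. By Proposition 2, the result is $\lesssim r\sqrt{sd/n}+D/n$. The exceptional event contributes at most $C/n$ to the expectation, by Cauchy–Schwarz and the bound $|g(x)|\le C|x|$ on $\mathcal G$. ∎

**Lemma 5** *Let $sd\le n$. Suppose $\phi(x,y,0)=0$ and $\phi(x,y,\cdot)$ is Lipschitz with constant $\zeta(x,y)$, where $\|\zeta\|_{\psi_2}\lesssim1$. Write $\phi(g):=\phi(x,y,g(x))$. With probability at least $1-n^{-3}$,*
$$|(P_n-P)\phi(g)|\lesssim\|g\|\sqrt{D/n}+D/n\qquad\text{for all }g\in\mathcal G.$$

**Proof:** By scaling, assume $\|\zeta\|_{\psi_2}\le1$. Multiply $\phi$ by the indicator of $\{\zeta\le C\sqrt{\log n},\ |x|\le C\sqrt{d\log n}\}$. This changes $P\phi(g)$ by at most $1/n$, and it leaves $P_n\phi(g)$ unchanged with probability at least $1-n^{-4}$.

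For $\|g\|\le r$, the truncated functions have supremum norm $\lesssim\sqrt d$ and variance $\lesssim r^2$. By symmetrization, contraction and Lemma 4, the expected supremum of their centered empirical process is $\lesssim r\sqrt{D/n}+D/n$. Talagrand's inequality [Bou02] bounds that supremum, with probability at least $1-e^{-t}$, by twice its expectation plus a term $\lesssim r\sqrt{t/n}+\sqrt d\,t/n$. Take $t=C\log n$ and a union bound over dyadic $r\in[1/n,C]$. ∎

We return to the theorem. Let $\hat\lambda$ be a $\tau$-minimizer of the empirical risk. Put $\bar f=f_{\bar\lambda}$, $g=f_{\hat\lambda}-\bar f$, $\xi=\ell'(y,\bar f(x))$ and
$$B(t):=\ell(y,\bar f(x)+t)-\ell(y,\bar f(x))-\xi t+\frac{t^2}{4b}.$$
Comparing $\hat\lambda$ with $(\hat\lambda+\bar\lambda)/2$ and using $\ell''\ge1/b$, we get $P_n[\xi g+B(g)]\le2\tau$.

Let $[t]$ denote $t$ clipped at $\pm C\sqrt{\log n}$. Since $B$ is convex with minimum at zero, $B([t])\le B(t)$. Since $B(t)\le Ct^2$ and $\|g\|_{\psi_2}\le C$, we also have $PB(g)\le PB([g])+1/n$. Lemma 5 with $\phi(t)=\xi t+B([t])$ now yields
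$$\mathcal E(f_{\hat\lambda})-\mathcal E(\bar f)+\frac{\|g\|^2}{4b}=P[\xi g+B(g)]\le2\tau+C(\log n)^C\Big(\|g\|\sqrt{D/n}+D/n\Big).$$
Absorbing the term linear in $\|g\|$ proves the assertion about $\tau$-minimizers.

Finally, compare $\hat\lambda_\varepsilon$ in (1.1) with the smoothed measure $(\hat\lambda_0)^t$, where $t=n^{-2}$. By (2.3) and $H\ge0$, $\hat\lambda_\varepsilon$ is a $\tau$-minimizer with
$$\tau=C\varepsilon d\log n+Cn^{-2}P_n\big[|X|\,(1+|X|+|\ell'(Y,0)|)\big].$$
With probability at least $1-n^{-3}$, the last term is $\lesssim d/n^2\le1/n$. ∎

## 5 Lower Bounds

In this section the loss is $(y-u)^2$ and $Y=f_*(X)+\xi$, with $\xi\sim N(0,1)$ independent of $X$. Constants may also depend on a fixed integer $k\ge1$.

**Theorem 6** *Suppose that (A1), (A2) hold. For every integer $p$ with $C\le p\le d-1$, there is $\lambda_*\in\mathbb D$ with at most $2(2p)^k$ atoms such that the following holds for $f_*=f_{\lambda_*}$ and every $n\ge d^C$. With probability at least $0.9$, all solutions of (1.1), for all $\varepsilon\ge0$, satisfy*
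$$\|f_{\hat\lambda_\varepsilon}-f_*\|^2\ge\frac N{4n},\qquad N:=\binom p{2k+1}+p(d-1-p).$$

The statement covers values of $\varepsilon$ chosen from the data, or even with knowledge of $f_*$. It has three consequences.

- Taking $k=1$ and $p=\lfloor s/4\rfloor$ gives $c(sd+s^3)/n$ for all $C\le s\le d$. Under (A3), this matches Theorem 2 up to logarithms.
- Taking $p=d-1$ and $s=2(2d)^k$ gives $cs^2d/n$. This matches Theorem 2 up to logarithms with or without (A3).
- For any $C\le s\le d^k$, taking $p\asymp s^{1/k}$ gives $cs^{2+1/k}/n$. Between consecutive powers of $d$ beyond the first, this leaves a gap to the upper bound, which we do not close.

Since $n$ may be a fixed power of $d$, the logarithms in these comparisons can be taken to be powers of $\log d$.

**Proof:** The target is a small cluster of atoms with the same low order moments as a measure with $2^p$ atoms. We show that the convex hull then allows the estimator to follow the noise in $N$ orthogonal directions. The use of optimality conditions for this purpose is related to the noise barrier of [Bel18].

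Put $q=2k+1$. Choose an orthonormal basis $e_0,\dots,e_{d-1}$, with $e_0$ the center of $\Theta$ if $\Theta$ is a cap. Let $\eta=d^{-K}$ for a large constant $K$, and define
$$\theta(z):=\alpha e_0+\eta\sum_{i=1}^pz_ie_i\in\Theta,\qquad\alpha:=\sqrt{1-p\eta^2},\qquad z\in\{\pm1\}^p.$$
We identify measures on the cube with their images in $\Theta$. Let $\nu$ be uniform on the cube, and write $z^B=\prod_{i\in B}z_i$. By [ABI86], there is a probability measure on at most $2(2p)^k$ points of the cube under which any $q$ coordinates are independent and uniform. Take this measure as $\lambda_*$. Let $V$ be its support and $s=|V|$.

**Lemma 7** *If $K$ is large enough, there are orthonormal functions $\chi_1,\dots,\chi_N$ with $\|\chi_\iota\|_{\psi_2}\le d^C$, numbers $\beta_\iota\ge d^{-C}$, and measures $\lambda_\iota^\pm\in\mathbb D$ such that*
$$f_{\lambda_\iota^\pm}-f_*=\beta_\iota(\pm\chi_\iota+r_\iota^\pm),\qquad\|r_\iota^\pm\|\le\frac{0.01}{\sqrt N},\qquad H(\lambda_\iota^\pm)\le Cd\log d .$$

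**Proof:** By (2.1),
$$\langle h_{\theta(z)},h_{\theta(z')}\rangle=\sum_la_l\sum_{i=0}^l\binom li\alpha^{2(l-i)}\eta^{2i}\langle z,z'\rangle^i.\tag{5.1}$$
Integrate against $\nu-\lambda_*$ in both variables. The terms with $i\le q$ vanish. For the others, use $|\langle z,z'\rangle|\le p$ and the union bound for a binomial tail. This gives
$$\|f_\nu-f_*\|^2\le4\sum_la_l\binom l{q+1}(p\eta^2)^{q+1}\le C(p\eta^2)^{q+1}.\tag{5.2}$$

*Reweighting the cube.* Put $\varphi_B:=\int z^Bh_{\theta(z)}\,d\nu$. The integrals $\iint z^Bz'^B\langle z,z'\rangle^i\,d\nu\,d\nu$ are nonnegative and equal $|B|!$ when $i=|B|$. Keeping one fixed $l\ge q$ with $a_l>0$ in (5.1), we get $\|\varphi_B\|\ge c\eta^q$ for $|B|=q$. The probability measures $(1\pm z^B)\nu$ have mixtures $f_\nu\pm\varphi_B$. This gives $\binom pq$ directions.

*Rotating the cube.* For $1\le i\le p<j\le d-1$, rotate $\nu$ by the angle $\pm t$ in the plane of $e_i,e_j$, where $t=\eta^{3/2}$. This preserves $\Theta$ and moves $\theta(z)$ by $\pm t\eta z_ie_j+O(\eta t^2)$. By Taylor's formula, the new mixture is within $C\eta^4$ in $L_2(\Pi)$ of $f_\nu\pm t\,x_j\partial_if_\nu$, where
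$$\partial_if_\nu=\eta\int z_i\,\sigma'(\langle\theta(z),\cdot\rangle)\,d\nu .$$
The preceding estimate, applied to $\sigma'$ and $B=\{i\}$, gives $\|\partial_if_\nu\|\ge c\eta^2$. Since $f_\nu$ does not depend on $x_j$, we have $\|t\,x_j\partial_if_\nu\|\ge c\eta^{7/2}$. This gives $p(d-1-p)$ more directions.

Among $x_1,\dots,x_{d-1}$, the function $\varphi_B$ is odd in the variables indexed by $B$ and even in the others. The function $x_j\partial_if_\nu$ is odd in $x_i,x_j$ and even in the others. All $N$ directions are therefore orthogonal, and their $\psi_2$-norms are at most $C$. Write them as $\beta_\iota\chi_\iota$ with $\|\chi_\iota\|=1$.

Let $\lambda_\iota^\pm$ be the measures just constructed, smoothed as in (2.3) at radius $\eta^{q+1}$. They satisfy the entropy bound. By (5.2), $\|r_\iota^\pm\|\le Cp^{(q+1)/2}\eta^{1/2}$, which is small enough for large $K$. ∎

From now on $K$ is fixed. The next lemma shows that the penalty cannot prevent a move towards any of these measures.

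**Lemma 8** *For $n\ge d^C$, every $\lambda\in\mathbb D$ with $\|f_\lambda-f_*\|^2\le N/n$ satisfies $H(\lambda)\ge\max_{\iota,\pm}H(\lambda_\iota^\pm)$.*

**Proof:** Proposition 1 gives $\int\rho_2^2\,d\lambda\le C\sqrt{sN/n}\le n^{-1/3}/2$. Hence $S:=\{\theta\in\Theta:\rho_2(\theta)\le n^{-1/6}\}$ has $\lambda(S)\ge1/2$.

Let $v_i\in\{\alpha,\eta,0\}$ be the common absolute value of the $i$-th coordinates of the atoms. For $i\ge1$, the matrix $e_i\otimes e_i-v_i^2I$ is orthogonal to $V_2$ and has norm at most $2$. Thus $|\theta_i^2-v_i^2|\le2\rho_2(\theta)$. Since $\sum_i\theta_i^2=\sum_iv_i^2=1$,
$$\sum_{i=0}^{d-1}(|\theta_i|-v_i)^2\le\sum_{i=0}^{d-1}|\theta_i^2-v_i^2|\le4d\,\rho_2(\theta).$$
So $S$ is covered by $2^d$ balls of radius $2\sqrt d\,n^{-1/12}$. By (2.2) and the data processing inequality,
$$H(\lambda)\ge\lambda(S)\log\frac1{\mu(S)}-\log2\ge cd\log n .$$
This exceeds the bound of Lemma 7 when $n$ is at least a sufficiently large power of $d$. ∎

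To finish the proof, apply Lemma 5, with $\bar\lambda=\lambda_*$, to $\phi(t)=\xi t$ and to the $2N$ functions $\phi(t)=G_\iota^\pm t$, where $G_\iota^\pm:=f_{\lambda_\iota^\pm}-f_*$. Put $Z_\iota:=\sqrt n\,P_n(\xi\chi_\iota)$. We also require
$$\max_{\iota,\pm}\sqrt n\,|P_n(\xi r_\iota^\pm)|\le0.1,\qquad\sum_\iota Z_\iota^2\ge0.64\,N.\tag{5.3}$$
By Chebyshev's inequality, the first condition fails with probability at most $0.02$. The vector $\xi(\chi_\iota(X))_{\iota\le N}$ is centered with identity covariance. Hence $\sum_\iota Z_\iota^2$ has mean $N$ and variance at most $2N+d^C/n$, which is at most $3N$ in our range of $n$. The second condition therefore fails with probability at most $24/N$. For $p\ge C$, (5.3) and all the applications of Lemma 5 hold together with probability at least $0.9$. We work on this event, which does not depend on $\varepsilon$.

Let $\Delta:=f_{\hat\lambda_\varepsilon}-f_*$. We may assume $\|\Delta\|^2\le N/n$, since otherwise the claim holds. If $\varepsilon>0$, Lemma 8 and convexity show that $H\le H(\hat\lambda_\varepsilon)$ on the segment from $\hat\lambda_\varepsilon$ to $\lambda_\iota^\pm$. Thus, for any $\varepsilon\ge0$, $\hat\lambda_\varepsilon$ minimizes the unpenalized empirical risk on that segment. Differentiation gives $P_n[(\xi-\Delta)(G_\iota^\pm-\Delta)]\le0$, and so
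$$P_n(\xi G_\iota^\pm)\le P_n(\Delta G_\iota^\pm)+P_n(\xi\Delta)\le\langle\Delta,G_\iota^\pm\rangle+C(\log n)^C\,\frac{\sqrt{ND}+D}n .$$
Divide by $\beta_\iota$. Since $N$, $D$ and $1/\beta_\iota$ are bounded by a fixed power of $d$, the last term becomes at most $0.1/\sqrt n$ once $n\ge d^C$ with $C$ large. Using both signs, Lemma 7 and (5.3), we obtain
$$|Z_\iota-\sqrt n\,\langle\Delta,\chi_\iota\rangle|\le0.3\qquad\text{for all }\iota.$$
Bessel's inequality now gives $\sqrt n\,\|\Delta\|\ge0.8\sqrt N-0.3\sqrt N=\sqrt N/2$. ∎

## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4):567–583, 1986.

[Ada08] R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*, 13:1000–1034, 2008.

[AM74] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. Ser. B*, 36(1):99–102, 1974.

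[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.*, 18(19):1–53, 2017.

[Bar94] A. R. Barron. Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14:115–133, 1994.

[BC18] M. Boij and A. Conca. On Fröberg–Macaulay conjectures for algebras. *Rend. Istit. Mat. Univ. Trieste*, 50, 2018.

[BDDH22] C. Butucea, J.-F. Delmas, A. Dutfoy, and C. Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171, 2022.

[Bel18] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334(6):495–500, 2002.

[DV04] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.*, 68(2):335–373, 2004.

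[KM10] V. Koltchinskii and S. Minsker. Sparse recovery in convex hulls of infinite dictionaries. In *Proceedings of the 23rd Conference on Learning Theory*, 2010.

[KP19] J. Kileel and J. M. Pereira. Subspace power method for symmetric tensor decomposition. arXiv:1912.04007, 2019.

[KX15] V. Koltchinskii and D. Xia. Optimal estimation of low rank density matrices. *J. Mach. Learn. Res.*, 16:1757–1792, 2015.

[PKP18] C. Poon, N. Keriven, and G. Peyré. The geometry of off-the-grid compressed sensing. arXiv:1802.08464, 2018.

[SG20] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 48(2):738–762, 2020.

[SWLS26] Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

[Vil20] J. Vill. Dimensions of faces of Gram spectrahedra. arXiv:2008.10315, 2020.

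[ZV26] Y. Zhang and S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
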